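# EXACT SAFE SCREENING FOR LASSO WITH ARITHMETIC COMPLEXITY GOVERNED BY CIRCUIT IMBALANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The known guarantees for safe screening deteriorate when an inactive atom is nearly active. We derive a safe test, and a procedure leading to it, whose guarantees involve no such margin. The procedure returns an exact LASSO solution and all the atoms that vanish in every solution. For an $m\times n$ dictionary and $N=m+n$, it uses $O(N^{6.5}\log(2N\kappa^*))$ operations of real arithmetic with square roots. Here $\kappa^*$ is a circuit imbalance of the dictionary, which does not depend on the observation, the penalty, or the weights of the samples and atoms. If each atom has at most two nonzero entries, the count is polynomial in $N$ alone. In the same model, analogous bounds hold for separable convex quadratic programs with linear equations and finite bounds, whatever their quadratic coefficients.

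***Index Terms***— LASSO, safe screening, strongly polynomial algorithms, quadratic programming.

## 1. INTRODUCTION

This report is concerned with the nonnegative LASSO¹

$$\min_{x\ge0}\ \tfrac12\|y-Ax\|_2^2+\lambda\|x\|_1,\tag{1}$$

where $y\in\mathbb R^m$, $\lambda>0$ and $A=[a_1,\dots,a_n]\in\mathbb R^{m\times n}$. We do not normalize $A$, so sample weights and atom-dependent penalties are included.

Safe screening, introduced by El Ghaoui *et al.* [1], certifies that some entries of the solutions of (1) are zero. Increasingly sharp tests have been proposed [2–5]. In particular, Herzet and Malti [4] showed how a test based on firm non-expansiveness can remain safe when only an approximate solution is known. This raises the question of how much work is needed before *all* the zeros are certified. The available answer [6] depends on a margin which, for a fixed dictionary, can be arbitrarily small.

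We give an answer that depends on the dictionary only. Our test identifies all the zeros at once (Theorem 1). It is reached by a path-following procedure that skips arbitrarily many orders of magnitude of precision in one step (Theorem 2). The resulting operation count is polynomial in the dimensions and in the logarithm of a scaling-invariant circuit imbalance. It is polynomial in the dimensions alone for arbitrarily weighted $\{0,\pm1\}$ dictionaries, and for atoms with at most two nonzero entries (Theorem 3).

The argument extends to separable convex quadratic programs with finite bounds (Theorem 4). This gives quadratic counterparts of the linear programming results of [7–9] and of the generalized flow result of [11]. To our knowledge, these counterparts were not known.

Throughout, an *operation* is an exact addition, subtraction, multiplication, division, comparison or square root of real numbers. We do not bound the bit length of intermediate results.

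¹ The signed problem is obtained by replacing $A$ with $[A,-A]$. This affects our bounds by constant factors only.

## 2. SOME CONVEX PRELIMINARIES

We work with the more general problem

$$\min_{v\in\mathbb R^N}\ c^Tv+\tfrac12v^TDv\quad\text{s.t.}\quad Bv=b,\quad l_j\le v_j\le u_j\ \ (1\le j\le n).\tag{2}$$

Here $D=\operatorname{diag}(d)$ with $d\ge0$, the bounds $l_j<u_j$ are finite, $d_j>0$ for $j>n$, and $B$ has $O(N)$ rows. Problem (1) corresponds to

$$B=[A,\mathrm{Id}],\quad b=y,\quad v=(x,\,y-Ax),\quad c=(\lambda\mathbf 1,0),\quad d=(0,\mathbf 1),$$

with $l_j=0$ and $u_j=1+\|y\|_2^2/\lambda$. The upper bounds do not change the solutions, since these satisfy $\lambda\|x\|_1\le\frac12\|y\|_2^2$.

Let $p=2n$. Let $\xi(v)\in\mathbb R^p$ list the slacks $v_j-l_j$ and $u_j-v_j$, and let $E$ be the linear part of this map. Assuming that $Bv=b$ is solvable, define the nonempty affine space

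$$\mathcal Z=\{z=(\xi(v),\sigma):\ Bv=b,\ \ c+Dv-E^T\sigma\in\operatorname{range}B^T\}.$$

By the KKT conditions, the minimizers of (2) correspond to the points of $\mathcal Z$ with $z\ge0$ and $\xi^T\sigma=0$. We call these points *solutions*.

If $z,z''\in\mathcal Z$ come from $v,v''$, and if $Bv'=b$, the orthogonality of $\ker B$ and $\operatorname{range}B^T$ gives

$$(\xi(v)-\xi(v'))^T(\sigma-\sigma'')=(v-v')^TD(v-v'').\tag{3}$$

Taking $v'=v''$ shows that $z$ determines $v$, and that

$$\Delta\xi^T\Delta\sigma\ge0\quad\text{for every direction }\Delta=(\Delta\xi,\Delta\sigma)\text{ of }\mathcal Z.\tag{4}$$

Counting equations gives $\dim\mathcal Z\ge p$. Equality holds because, by (4), the map $\Delta\mapsto\Delta\xi+\Delta\sigma$ is injective.

We call any $p$-dimensional affine subspace of $\mathbb R^{2p}$ satisfying (4) a *monotone space*. Its coordinates come in pairs $(\xi_k,\sigma_k)$, and $\bar k$ denotes the index paired with $k$. Products and quotients of vectors are taken entrywise. A point $z\in\mathcal Z$ is *$\mu$-centered* if $z>0$ and $\|\xi\sigma/\mu-\mathbf 1\|_2\le\frac14$. We will use the classical Newton step for such spaces [17].

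**Lemma 1.** *Let $z>0$ belong to a monotone space. For each $f\in\mathbb R^p$, there is a unique direction $\Delta$ with $\sigma\Delta\xi+\xi\Delta\sigma=f$. If $\|\xi\sigma/\mu-\mathbf 1\|_2\le\frac12$ and $f=\mu\mathbf 1-\xi\sigma$, then $z+\Delta$ is $\mu$-centered.*

All proofs are given in section 9.

A *circuit* of $B$ is a nonzero vector of $\ker B$ with inclusion-minimal support. Every $h\in\ker B$ is a sum of at most $N$ circuits whose nonzero entries have the same signs as those of $h$ [22]. Following [9], let $\kappa(B)$ be the largest ratio $|g_j/g_i|$ between nonzero entries of a circuit $g$, with $\kappa(B)=1$ if there is no circuit. Let $\kappa^*(B)$ be the infimum of $\kappa$ over all positive rescalings of the columns of $B$.

## 3. SPHERE TESTS AND EXACT METHODS

Let $z^\star$ be a solution. Setting $v'=v''=v^\star$ in (3) yields

$$(v-v^\star)^TD(v-v^\star)+\xi^T\sigma^\star+\sigma^T\xi^\star=\xi^T\sigma.\tag{5}$$

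For the LASSO, the first term equals $\lambda^2\|\theta-\theta^\star\|_2^2$, where $\theta=(y-Ax)/\lambda$. If $z\ge0$, dropping the next two terms gives a safe sphere for $\theta^\star$. Its radius measures the violation of complementary slackness, like the slack radius of [4].

A sphere test discards atom $i$ when $a_i^T\theta<1$ on the whole sphere. This is guaranteed once the radius is below half the margin $(1-a_i^T\theta^\star)/\|a_i\|_2$, see [6]. The smaller spheres of [5] come with the same dependence on the margin. Moreover, no such test can discard an atom with $a_i^T\theta^\star=1$, even if it vanishes in every solution.

Bounds that do not depend on the right-hand side or the costs are well developed for *linear* programs. Tardos [7] obtained one for integer matrices, Vavasis and Ye [8] for real matrices, and Dadush *et al.* [9] in terms of $\log\kappa^*$. Allamigeon *et al.* [10] bounded the cost of an interior-point method by the number of nearly straight pieces of the central path. This led to a strongly polynomial algorithm for matrices with two nonzero entries per column [11].

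Less is known for quadratic objectives. The bound of Granot and Skorin-Kapov [12] covers the dual of (1) for integer $A$, but it depends on the size of the quadratic coefficients, hence on the sample weights. The bound of Hochbaum and Shanthikumar [13] depends on the required accuracy. Végh [14] allowed arbitrary separable convex quadratic costs for ordinary network flows, in a stricter model of computation than ours. Pang and Han [15] treated box constraints for Hessians whose comparison matrix is positive semidefinite.

Removing every restriction on $A$ would be a major step. Indeed, take $A$ to be a matrix $P$ with a row of ones appended, $y=(0,\dots,0,2)$ and $\lambda=1$. For a solution $x$ of (1), the vector $Px/\|x\|_1$ is the point of least norm in the convex hull of the columns of $P$. General linear programming reduces to that problem in strongly polynomial time [16].

## 4. THE EXPONENT TEST

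In this section and the next, $\mathcal Z$ is any monotone space. We append to its points a constant coordinate $z_0=1$.

As $\mu\to0$, each coordinate of a $\mu$-centered point is known to be of order $1$, $\sqrt\mu$ or $\mu$ [18, 19]. Our test certifies these exponents from a single point. A *pattern* is a vector $w$ with entries in $\{0,1,2\}$ such that $w_0=0$ and $w_k+w_{\bar k}=2$ for each pair.

A *basis* is a set $I$ of $p$ coordinates that parametrize $\mathcal Z$. Write $Q=I\cup\{0\}$. Given $z\in\mathcal Z$ with $z>0$, the *tableau* $T$ is defined by

$$\frac{z'_j}{z_j}=\sum_{i\in Q}T_{ji}\frac{z'_i}{z_i}\qquad\text{for all }z'\in\mathcal Z,\ \ 0\le j\le2p.$$

Its rows sum to one. Scaling each basic coordinate by $\nu^{w_i}$ gives a curve in $\mathcal Z$,

$$z_j(\nu)=z_j\sum_{i\in Q}T_{ji}\,\nu^{w_i},\qquad z(1)=z,\tag{6}$$

with the convention $0^0=1$.

**Theorem 1.** *Let $z\in\mathcal Z$ be positive, let $w$ be a pattern and let $I$ be a basis. Assume that*

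$$T_{ji}=0\ \text{ whenever }w_i<w_j,\qquad\sum_{i:\,w_i=w_j}T_{ji}>0\ \text{ for all }j.\tag{7}$$

*Then $z(0)$ is a solution, and $z_j(0)>0$ whenever $w_j=0$. Every coordinate with $w_j>0$ vanishes in all solutions.*

For the LASSO, a successful test classifies every atom by the exponent of $x_i$. Exponent $0$ means that the atom is used by some solution. Exponent $2$ means that $a_i^T\theta^\star<1$. Exponent $1$ means that the atom is never used although $a_i^T\theta^\star=1$.

## 5. REACHING THE TEST

Set $\eta=1/(20\sqrt p)$, $M=2p+1$ and $\tau=\eta/M$. Call $T_{ji}$ a *cross entry* if $w_i\ne w_j$. Starting from a $\mu$-centered point $z$, we repeat the following iteration.

1. Compute the direction $\Delta$ with $\sigma\Delta\xi+\xi\Delta\sigma=2\xi\sigma$. Let $w_j$ be an integer nearest to $\Delta_j/z_j$, and let $w_0=0$.
2. Compute a basis $I$ such that $|T_{ji}|\le2$ for all $j$ and all $i\in I$.
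3. If $w$ is not a pattern, or if some cross entry exceeds $\tau$ in absolute value, set $\nu=1$. Otherwise set
$$\nu=\max_{w_i<w_j}\big(|T_{ji}|/\tau\big)^{1/(w_j-w_i)}\in[0,1].$$
4. If $\nu=0$, return $z(0)$ and $w$. Otherwise replace $\mu$ by $(1-\eta)\nu^2\mu$, and replace $z$ by the result of the Newton step of Lemma 1 from $z(\nu)$.

Step 1 is a form of the indicators studied in [20], and step 2 goes back to [21]. Extrapolation in $\sqrt\mu$ was used in [18] to obtain fast local convergence. Step 3 plays the role that layered least squares steps play for linear programs in [8–10]. It also handles the exponent $1$, which those steps do not treat.

The cost depends on how often the exponents change. We say that $\mathcal Z$ has *$K$ regimes with distortion $C\ge1$* if $(0,\infty)$ can be partitioned into $K$ intervals with the following property. For each interval, there are a pattern $w$ and a vector $\hat z>0$ such that

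$$C^{-1}\le\frac{z_j}{\hat z_j\,\mu^{w_j/2}}\le C\tag{8}$$

for all $j$, all $\mu$ in the interval and all $\mu$-centered $z$.

**Theorem 2.** *Let $\mathcal Z$ be a monotone space with $K$ regimes of distortion $C$. From any centered point, the procedure stops after $O(Kp^{3/2}\log(2pC))$ iterations, each costing $O(p^3)$ operations. When it stops, (7) holds.*

The procedure needs neither $K$ nor $C$. The lengths of the regimes and the initial value of $\mu$ do not enter the bound.

## 6. COUNTING THE REGIMES

We return to (2), and assume that $\mathcal Z$ contains a centered point. Then (2) is feasible and has a solution $z^\star$. For $h\in\mathbb R^N$, define

$$\gamma_0(h)=\max_k\frac{(Eh)_k^-}{\xi_k^\star},\qquad\gamma_1(h)=\max_j\sqrt{d_j}\,|h_j|,\qquad\gamma_2(h)=\max_k\sigma_k^\star(Eh)_k^+.$$

Here $t^\pm=\max(\pm t,0)$, $0/0=0$, and $t/0=\infty$ for $t>0$. Each $\gamma_a$ is sublinear and satisfies $\gamma_a(h)=\max_j\gamma_a(h_je_j)$. Let

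$$F_k(\mu)=\max\{(Eh)_k:\ h\in\ker B,\ \ \gamma_a(h)\le\mu^{a/2}\text{ for }a=0,1,2\}.$$

The constraint set is compact, so $F_k$ is finite. The next lemma uses the term $\xi^T\sigma^\star$ of (5), which the sphere of section 3 drops. It is a quadratic version of the comparison with the "max central path" in [10].

**Lemma 2.** *Every $\mu$-centered point satisfies, for all $k$,*

$$\frac{\xi_k^\star+F_k(\mu)}{8N}\le\xi_k\le3N\big(\xi_k^\star+F_k(\mu)\big).$$

Counting regimes thus becomes a question about the circuits of $B$.

**Lemma 3.** *Whatever $b,c,d,l,u$, the following hold.*

*(i) The space $\mathcal Z$ has $O(N^2)$ regimes with distortion $O(N^2\kappa^*(B))$.*

*(ii) If each column of $B$ has at most two nonzero entries, then $\mathcal Z$ has $N^{O(1)}$ regimes with distortion $O(N^3)$.*

The proof of (ii) classifies walks by their bottleneck edges. This idea comes from [11], where capacities and linear costs are treated. Here the quadratic costs add a third kind of bottleneck.

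## 7. COMPLEXITY RESULTS

**Theorem 3.** *Let $N=m+n$ and $\kappa^*=\kappa^*([A,\mathrm{Id}])$. There is an algorithm which, for all $A$, $y$ and $\lambda>0$, returns an exact solution of (1) and the set of atoms that vanish in all solutions. It uses*

$$O\big(N^{6.5}\log(2N\kappa^*)\big)$$

*operations. If each atom has at most two nonzero entries, it uses $N^{O(1)}$ operations, whatever their values.*

Rescaling the rows or columns of $A$ only rescales the coordinates of $\ker[A,\mathrm{Id}]$, so it does not change $\kappa^*$. Suppose that $A$ is such a rescaling of a matrix $Z$ with entries in $\{0,\pm1\}$. Cramer's rule and Hadamard's inequality give $\kappa^*\le m^{m/2}$, hence $O(N^{7.5}\log N)$ operations. If $Z$ is totally unimodular, then $\kappa^*=1$. The algorithm does not need to know $Z$ or the weights.

Running the procedure twice also handles equality constraints.

**Theorem 4.** *Consider (2) with finite bounds on all $N$ variables and arbitrary $d\ge0$. One can find an exact minimizer, or detect infeasibility, in $O(N^{6.5}\log(2N\kappa^*(B)))$ operations. If each column of $B$ has at most two nonzero entries, $N^{O(1)}$ operations suffice.*

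The second statement covers capacitated generalized flows with separable convex quadratic costs.

## 8. CONCLUSIONS

We have shown that all the zeros of the LASSO can be safely identified within an operation bound that involves no margin, observation, penalty or weight. The same method solves bounded separable convex quadratic programs in polynomially many operations, when the constraint matrix has polynomially bounded $\log\kappa^*$ or at most two nonzero entries per column.

These are worst-case results in real arithmetic with square roots, and we make no claim about practical speed. In the case of two nonzero entries per column, our proof gives a polynomial of large degree.

## 9. APPENDIX

*Proof of Lemma 1:* For a direction $\Delta$, put $e=\Delta/z$. By (4),

$$\sum_k\xi_k\sigma_k(e_k^2+e_{\bar k}^2)\le\sum_k\xi_k\sigma_k(e_k+e_{\bar k})^2.\tag{9}$$

Hence $\Delta\mapsto\sigma\Delta\xi+\xi\Delta\sigma$ is injective, and therefore bijective.

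For $f=\mu\mathbf 1-\xi\sigma$, the right side of (9) equals $\sum_k(\mu-\xi_k\sigma_k)^2/(\xi_k\sigma_k)\le\mu/2$. Since $\xi_k\sigma_k\ge\mu/2$, we get $|e_j|\le1$ for all $j$, so $z+\Delta\ge0$. The new products are $\mu+\xi_k\sigma_ke_ke_{\bar k}$. By (9), their deviations from $\mu$ have absolute values summing to at most $\mu/4$. Thus $z+\Delta$ is positive and $\mu$-centered. $\square$

*Proof of Theorem 1:* By (6) and (7), $z_j(\nu)=\nu^{w_j}(\alpha_j+O(\nu))$ with $\alpha_j>0$. Thus $z(0)\ge0$, and its positive coordinates are those with $w_j=0$. No pair contains two such coordinates, so $z(0)$ is a solution.

Let $z^\star$ be any solution. Applying (4) to $z(\nu)-z^\star$ gives

$$\sum_{j=1}^{2p}z_j^\star\,z_{\bar j}(\nu)\le\xi(\nu)^T\sigma(\nu)=O(\nu^2).$$

All the terms on the left are nonnegative for small $\nu>0$. Hence $z_j^\star>0$ forces $w_{\bar j}=2$, that is, $w_j=0$. $\square$

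*Proof of Theorem 2:* For a matrix $X$ whose rows and columns are indexed by coordinates, write $X[\nu]_{ji}=X_{ji}\nu^{w_i-w_j}$. This operation commutes with products and inverses.

**The iterates stay centered.** Suppose that step 3 takes its second branch with $\nu>0$. The cross entries of $T$ and $T[\nu]$ then have the same signs and absolute values at most $\tau$. Since the rows of $T$ sum to one,

$$\Big|\frac{z_j(\nu)}{z_j\nu^{w_j}}-1\Big|=\Big|\sum_{i:\,w_i\ne w_j}\big(T[\nu]_{ji}-T_{ji}\big)\Big|\le M\tau=\eta.$$

In the first branch, $z(\nu)=z$. In both cases, passing to $z(\nu)$ and to the new $\mu$ multiplies each ratio $\xi_k\sigma_k/\mu$ by a number in $[1-4\eta,1+4\eta]$. The distance of these ratios from $\mathbf 1$ is then at most

$$\tfrac14(1+4\eta)+4\eta\sqrt p\le\tfrac12,$$

so Lemma 1 applies.

If $\nu=0$, the first condition in (7) holds by the definition of $\nu$. The sums in the second condition lie in $[1-\eta,1+\eta]$. Thus (7) holds, and

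$$|z_j(0)/z_j-1|\le\eta\qquad\text{whenever }w_j=0.\tag{10}$$

**Cost of an iteration.** Only step 2 needs comment. Let $\Pi$ be the orthogonal projector onto $\{\Delta/z:\Delta\text{ a direction}\}\subset\mathbb R^{2p}$. Run Cholesky elimination on $\Pi$, always choosing the largest diagonal entry. Each step leaves a projector whose rank is smaller by one. The chosen indices therefore form a basis with

$$\det\Pi_{II}\ge p!/(2p)^p\ge e^{-2p}.$$

While some $|T_{ji}|>2$ with $i\in I$, exchange $i$ for $j$. This costs $O(p^2)$ operations and multiplies $\det\Pi_{II}$ by $T_{ji}^2>4$. Since $\det\Pi_{II}\le1$, there are at most $2p$ exchanges.

In the rest of this proof, $\|\cdot\|$ denotes the largest absolute row sum of a matrix. Since $|T_{j0}|\le1+2p$, we have $\|T\|\le2M$.

**Breakpoints of a regime.** Fix a regime, with data $w$ and $\hat z$, and put $t=-\frac12\log\mu$. Let the columns of $G\in\mathbb R^{M\times(p+1)}$ span the same space as the points $(1,z)$, $z\in\mathcal Z$. For each set $J$ of $p+1$ rows, define

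$$L_J(t)=\log|\det G_J|-\sum_{j\in J}\log\hat z_j+t\sum_{j\in J}w_j,$$

with $L_J=-\infty$ if $G_J$ is singular. The slopes are integers in $[0,2p]$, so $\max_JL_J$ has at most $2p$ breakpoints.

Let $H=\log(40M^4C^4/\tau)$. Call an iteration of this regime *clear* if it starts at a value $t$ farther than $H$ from every breakpoint. Let $t_+$ be the next breakpoint after $t$, or $\infty$ if there is none. We claim that a clear iteration either stops or ends beyond $t_+-H$.

**The tableau of a clear iteration.** Choose $J$ attaining the maximum at $t$, and let

$$Y=\operatorname{diag}(z)^{-1}\,G\,G_J^{-1}\operatorname{diag}(z_J).$$

Its rows in $J$ form an identity matrix. Take a finite $t'\in[t,t_+-H]$ and put $\nu'=e^{t-t'}$. For $i\in J$ and $j\notin J$, Cramer's rule and (8) give

$$|Y[\nu']_{ji}|\le C^2\exp\big(L_{J-i+j}(t')-L_J(t')\big).$$

The difference $L_{J-i+j}-L_J$ is nonpositive on $[t'-H,t'+H]$ and has slope $w_j-w_i$. So all entries of $Y[\nu']$ are at most $C^2$ in absolute value, and its cross entries are at most $C^2e^{-H}$.

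Write $Y=S+X$, where $X$ collects the cross entries. Then $S[\nu']=S$ and $\|S\|\le MC^2$. Both $\|X\|$ and $\|X[\nu']\|$ are at most

$$\varepsilon=MC^2e^{-H}\le\frac1{8M}.$$

The tableau of step 2 is $T=YY_Q^{-1}$, so $Y_Q^{-1}=T_J$ has norm at most $2M$. Neumann series give $\|S_Q^{-1}\|\le4M$, and then $\|(S_Q+X[\nu']_Q)^{-1}\|\le8M$. Moreover,

$$T[\nu']-SS_Q^{-1}=\big(X[\nu']-SS_Q^{-1}X[\nu']_Q\big)\big(S_Q+X[\nu']_Q\big)^{-1}.$$

The right side has norm at most $8M\varepsilon(1+4M^2C^2)\le\tau$. Since $SS_Q^{-1}$ has no cross entries, we obtain

$$|T[\nu']_{ji}|\le\tau\qquad\text{whenever }w_i\ne w_j.\tag{11}$$

This includes the case $\nu'=1$.

**Step 1 finds the pattern of the regime.** The vector $w'=Tw_Q$ has $w'_0=0$, so $zw'$ is a direction. By (11),

$$|w'_j-w_j|=\Big|\sum_iT_{ji}(w_i-w_j)\Big|\le2\eta.$$

For the direction $\Delta$ of step 1, the vector $e=\Delta/z-w'$ thus satisfies $|e_k+e_{\bar k}|\le4\eta$. By (9) and centrality, $\|e\|_2^2\le\frac53\cdot16p\eta^2=\frac1{15}$. Hence

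$$|\Delta_j/z_j-w_j|\le15^{-1/2}+2\eta<\tfrac12,$$

and step 1 returns $w$.

By (11), step 3 then takes its second branch, with $\nu\le e^{t-t'}$ for every admissible $t'$. In particular, $\nu=0$ if $t_+=\infty$. The additional factor $1-\eta$ in step 4 completes the proof of the claim.

**Counting.** By the claim, each of the at most $2p+1$ linear pieces of $\max_JL_J$ contains the start of at most one clear iteration. Every iteration that does not stop increases $t$ by at least $\eta/2$. So at most $2p(4H/\eta+1)$ iterations of the regime are not clear. Summing over the regimes gives the bound. $\square$

*Proof of Lemma 2:* Centrality and $p\le2N$ give $\xi^T\sigma\le3N\mu$. By (5) and $\xi\ge0$, the vector $h=(v-v^\star)/(3N)$ satisfies the constraints defining $F_k(\mu)$. This proves the upper bound.

Conversely, let $h$ satisfy these constraints. Put $v'=v^\star+h$ and $\xi'=\xi(v')$. Then $\xi'\ge0$, $\xi'^T\sigma^\star\le2N\mu$ and $h^TDh\le N\mu$. Using (3) and completing the square,

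$$(\xi-\xi')^T(\sigma-\sigma^\star)=(v-v^\star-h)^TD(v-v^\star)\ge-\tfrac14h^TDh.$$

It follows that

$$\sigma^T\xi'\le\xi^T\sigma+\xi'^T\sigma^\star+\tfrac14h^TDh\le6N\mu.$$

Since $\sigma_k\ge3\mu/(4\xi_k)$, we get $\xi'_k\le8N\xi_k$. Maximizing over $h$ proves the lower bound. $\square$

*Proof of Lemma 3:* For $g\in\ker B$ with $(Eg)_k=1$, let

$$f_g(\mu)=\min_{a=0,1,2}\ \mu^{a/2}/\gamma_a(g).$$

Clearly $f_g\le F_k$. Let $\mathcal C_k$ be the set of circuits with $(Eg)_k=1$. Decomposing a maximizer for $F_k(\mu)$ into sign-consistent circuits gives

$$\max_{g\in\mathcal C_k}f_g\le F_k\le N\max_{g\in\mathcal C_k}f_g,\tag{12}$$

where an empty maximum is zero.

Call $\alpha\mu^{a/2}$, with $a\in\{0,1,2\}$ and $\alpha\in[0,\infty]$, a *monomial*. Suppose that every $F_k$ is within a factor $C'$ of a maximum of minima of monomials, all taken from one list of size $s$. Add the $p$ constants $\xi_k^\star$ to the list. Two distinct monomials cross at most once, so their order is fixed on each of $O((s+p)^2)$ intervals.

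On such an interval, Lemma 2 shows that $\xi_k$ is within a factor $O(NC')$ of a single monomial. This monomial is finite, and it is nonzero because a centered point exists. Also, $\sigma_k$ is within a factor $4/3$ of $\mu/\xi_k$. We therefore have $O((s+p)^2)$ regimes with distortion $O(NC')$. It remains to find suitable lists.

**Part (i).** Rescaling the variables of (2) preserves its form and its regimes. We may thus assume $\kappa=\kappa(B)\le2\kappa^*(B)$. The nonzero entries of any $g\in\mathcal C_k$ have absolute values in $[1/\kappa,\kappa]$. Hence $f_g$ is within a factor $\kappa$ of

$$\min_a\ \min_{j:\,g_j\ne0}\ \frac{\mu^{a/2}}{\gamma_a(\operatorname{sign}(g_j)e_j)}.$$

These monomials come from one list of size $6N$. By (12), we can take $C'=N\kappa$.

**Part (ii).** Fix $k$. After a change of sign, $(Eh)_k=h_i$ for some $i$. We construct a family of $N^{O(1)}$ vectors $g'\in\ker B$ with $g'_i=1$. For each $g\in\mathcal C_k$ with all $\gamma_a(g)$ finite, it will contain a member such that

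$$\gamma_a(g')\le73N\gamma_a(g),\qquad a=0,1,2.\tag{13}$$

The remaining circuits have $f_g=0$. By (12), these families give a list of polynomial size with $C'=73N^2$.

If column $i$ is zero, the family $\{e_i\}$ suffices. Otherwise, discard the zero rows and columns of $B$. Append a dummy row with entry $1$ in each column that has a single nonzero entry, and call the result $\hat B$. Its columns are the edges of a multigraph whose nodes are its rows, of which there are at most $2N+1$.

*Chains.* A *chain* is a walk $n_0,j_1,n_1,\dots,j_q,n_q$ of length $1\le q\le N$ that avoids edge $i$, together with nonzero values $\phi_1,\dots,\phi_q$ such that

$$\hat B_{n_tj_t}\phi_t+\hat B_{n_tj_{t+1}}\phi_{t+1}=0\qquad(0<t<q).$$

Its *input* is $\hat B_{n_0j_1}\phi_1$ and its *output* is $\hat B_{n_qj_q}\phi_q$. Its *type* consists of $n_0$, $n_q$ and the signs of the input and output. Its *loads* are $\Gamma_a=\max_t\gamma_a(\phi_te_{j_t})$. We consider only chains with finite loads. The vector $h=\sum_t\phi_te_{j_t}$ of a chain satisfies

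$$\hat Bh=\text{input}\cdot e_{n_0}+\text{output}\cdot e_{n_q},\qquad\gamma_a(h)\le N\Gamma_a.$$

*Few profiles are minimal.* Fix a type, and consider the finitely many chains of that type with $|\text{input}|=1$. The *profile* of such a chain is $(\Gamma_0,\Gamma_1,\Gamma_2,\Gamma_3)$, where $\Gamma_3=|\text{output}|$. We claim that only $O(N^6)$ profiles are minimal in the entrywise order.

For each $a\le2$, record either that $\Gamma_a=0$, or a position $t$ at which $\Gamma_a$ is attained. In the latter case, also record the edge $j_t$, its direction and the sign of $\phi_t$. There are at most $(4N^2+1)^3$ records.

Take two chains with minimal profiles $\Gamma,\Gamma'$ and the same record. Let $\rho_a=\Gamma'_a/\Gamma_a$ for each $a$ with $\Gamma_a>0$. Suppose that the largest ratio $\rho_a$ exceeds $\rho_3$. At the position $t$ recorded for $a$, both chains traverse the same edge in the same direction, and $\phi'_t=\rho_a\phi_t$.

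Follow the first chain up to position $t$, then follow the second with its values divided by $\rho_a$. The result is a chain of the same type, with $|\text{input}|=1$ and length at most $N$. Its loads are at most $\Gamma_0,\Gamma_1,\Gamma_2$, and its absolute output is $\Gamma'_3/\rho_a<\Gamma_3$. This contradicts minimality.

So $\rho_3$ is the largest ratio. By symmetry it is also the smallest. The two profiles are therefore proportional, and being minimal they are equal. This proves the claim.

Choose one chain for each type and each minimal profile, and let $\mathcal R$ be the set of their vectors. Then $|\mathcal R|=O(N^8)$.

*Replacing a chain.* Take any chain, with vector $h$ and loads $\Gamma_a$. Some positive multiple of a chosen chain has the same type, the same input, no larger loads, and an output multiplied by some $\alpha\in(0,1]$. Apply the same fact to the reversed chain. This gives a chain of the original type with the same output, no larger loads, and an input multiplied by some $\alpha'\in(0,1]$.

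Combine these two chains with the coefficients

$$\frac{1-\alpha'}{1-\alpha\alpha'}\qquad\text{and}\qquad\frac{1-\alpha}{1-\alpha\alpha'},$$

or with $1$ and $0$ if $\alpha=\alpha'=1$. The coefficients lie in $[0,1]$, and the combination reproduces the input and the output exactly. Hence there are $r,r'\in\mathcal R$ and $\beta,\beta'\ge0$ with

$$Bh=B(\beta r+\beta'r'),\qquad\gamma_a(\beta r)\le N\Gamma_a,\qquad\gamma_a(\beta'r')\le N\Gamma_a.\tag{14}$$

*Replacing a circuit.* Let $g\in\mathcal C_k$ have all $\gamma_a(g)$ finite. By minimality, its support is a connected subgraph. Each non-dummy node of this subgraph has degree at least two. The columns of a circuit have rank one less than their number, so the number of edges is at most the number of non-dummy nodes plus one. Consequently,

$$\deg(\text{dummy})+\sum_{\text{other nodes}}(\deg-2)\le2.$$

Mark the dummy node, the two ends of edge $i$, and all nodes of degree at least three. At most four non-dummy nodes are marked, so the marked degrees sum to at most ten. Cutting at the marked nodes splits the support into edge $i$ and at most four walks. With the values $g_j$, these walks are chains whose loads are at most $\gamma_a(g)$.

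By (14), there are $r_1,\dots,r_q\in\mathcal R$, with $q\le8$, and $\beta_t\ge0$ such that

$$Be_i+\sum_t\beta_tBr_t=0,\qquad\gamma_a(\beta_tr_t)\le N\gamma_a(g).$$

Decompose $(1,\beta)$ into at most nine nonnegative circuits of the matrix $[Be_i,Br_1,\dots,Br_q]$. One of them has first entry at least $1/9$. After normalization, it has the form $(1,\beta'')$ with $0\le\beta''\le9\beta$.

The vector $g'=e_i+\sum_t\beta''_tr_t$ lies in $\ker B$. It has $g'_i=1$ because chains avoid edge $i$, and it satisfies (13) by sublinearity. A circuit is determined up to scale by its support, so $g'$ is determined by a list of at most eight elements of $\mathcal R$. There are $N^{O(1)}$ such lists. $\square$

*Proof of Theorem 3:* We first describe how to obtain a centered point. Suppose that $(\xi,\sigma)\in\mathcal Z$ with $\xi>0$, and that $\sigma'$ satisfies

$$E^T\sigma'\in\operatorname{range}B^T,\qquad\|\xi\sigma'-\mathbf 1\|_2\le\tfrac13.\tag{15}$$

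Put $\mu=1+6\|\xi\sigma\|_2$. The point $(\xi,\sigma+\mu\sigma')$ lies in $\mathcal Z$. Its products, divided by $\mu$, are within distance $\frac12$ of $\mathbf 1$, so the point is positive. One Newton step makes it $\mu$-centered.

For the LASSO, take $x$ at the midpoint of its box, and find $\sigma$ with $(\xi,\sigma)\in\mathcal Z$ by linear algebra. The two slacks of each variable are equal, so $\sigma'=\mathbf 1/\xi$ satisfies $E^T\sigma'=0$, and hence (15). This initialization and a parametrization of $\mathcal Z$ cost $O(N^3)$ operations.

Theorem 2 and Lemma 3 now give the two operation bounds. Theorem 1 gives the claimed output. $\square$

*Proof of Theorem 4:* If $Bv=b$ has no solution, the problem is infeasible. Otherwise, first solve

$$\min_{v,r}\ \tfrac12\|r\|_2^2\quad\text{s.t.}\quad B(v+r)=b,\quad l\le v\le u.\tag{16}$$

This has the form (2) with matrix $[B,B]$. Repeating columns changes neither $\kappa^*$ nor the number of nonzero entries per column. We start from the midpoint of the box, as in the previous proof.

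Let $(v^0,r^0)$ and $w$ be the output. Let $(\xi,\sigma)$ be the last iterate, which is $\mu$-centered. If $r^0\ne0$, then (2) is infeasible.

If $r^0=0$, the minimizers of (16) are exactly the pairs $(v,0)$ with $v$ feasible for (2). By Theorem 1, a slack with positive exponent vanishes at every feasible point. Fix the corresponding variables and delete their columns, which does not increase $\kappa^*$. If no variable remains, return $v^0$.

Both slacks of each remaining variable have exponent zero. The objective of (16) does not involve $v$, so the multipliers satisfy $E^T\sigma\in\operatorname{range}B^T$. This property persists after restriction to the remaining columns. Let $\sigma'$ be the restriction of $\sigma/\mu$, and let $\xi^0$ list the remaining slacks of $v^0$. By (10),

$$\|\xi^0\sigma'-\mathbf 1\|_2\le\tfrac14(1+\eta)+\eta\sqrt p\le\tfrac13.$$

Complete $\xi^0$ to a point of the monotone space of the reduced problem, with its original objective. Then (15) holds and yields a centered point. A second run of the procedure returns a minimizer. Theorem 2 and Lemma 3 bound the cost of both runs. $\square$
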